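# A STRONGLY CONVERGENT ALGORITHM WITH OPTIMAL HIGH-ORDER RATE FOR GENERALIZED MIXED EQUILIBRIUM PROBLEMS WITH PSEUDO-CONTRACTIONS AND MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a parallel algorithm that converges strongly to the nearest common solution, when one exists, of a monotone generalized mixed equilibrium problem, a monotone variational inequality and the fixed point problems of $N$ pseudo-contractions in a Hilbert space. The mappings are assumed to be Lipschitz continuous. If they are also smooth of order $p>1$, the residual of the $n$-th iterate is $O(n^{-(3p-1)/4})$; for Lipschitz continuous first derivatives this is $O(n^{-5/4})$. In infinite dimensions, no deterministic or randomized algorithm using values and derivatives has a better exponent. For unconstrained problems in infinite dimensions we determine the best worst-case residual up to constants depending only on $p$ and $N$.

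*Key words and phrases:* Generalized mixed equilibrium problem, Parallel algorithm, Pseudo-contraction, Monotone mapping, Strong convergence, Oracle complexity.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $F:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R\cup\{+\infty\}$ and $B:C\to H$, the generalized mixed equilibrium problem asks for $z\in C$ such that
$$F(z,y)+\varphi(y)+\langle Bz,y-z\rangle\ge\varphi(z)\qquad\forall y\in C.\tag{1.1}$$
We write $GMEP(F,\varphi,B)$ for its solution set. It reduces to an equilibrium problem when $B$ and $\varphi$ vanish, and to minimization when $B$ and $F$ vanish. When $F$ and $\varphi$ vanish it is a variational inequality, with solution set $VI(C,B)$.

A mapping $G$ is $\beta$-inverse strongly monotone, where $\beta>0$, if $\langle Gy-Gz,y-z\rangle\ge\beta\|Gy-Gz\|^2$ for all $y,z$. It is monotone if this holds with $\beta=0$. A mapping $T:C\to C$ is a pseudo-contraction if $I-T$ is monotone, and a strict pseudo-contraction if $I-T$ is inverse strongly monotone. We look for a point of
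$$\Gamma=\bigcap_{j=1}^N Fix(T_j)\cap VI(C,A)\cap GMEP(F,\varphi,B).\tag{1.2}$$

Peng and Yao [1, Theorem 3.1] combined the hybrid extragradient method of Nadezhkina and Takahashi [2] with the parallel algorithm of López Acedo and Xu [3]. They proved strong convergence to the point of $\Gamma$ nearest to the starting point. In their theorem $A$ is monotone and Lipschitz continuous, $B$ is inverse strongly monotone, the $T_j$ are strict pseudo-contractions, and a coercivity or boundedness condition holds. No rate is given.

Many variants followed. Malitsky and Semenov [4] removed the extrapolation step for variational inequalities. Anh and Hien [5] used line searches for pseudomonotone equilibrium problems. Wang, Guan, Ceng and Hu [6] allowed a continuous pseudo-contraction, and Uba [7] treated countable families in Banach spaces. These papers address convergence rather than its speed.

Much more is known about the speed for a *single* monotone problem. Anchored extragradient methods have residual $O(1/n)$ and converge strongly; see Yoon and Ryu [8] and Boţ and Chenchene [9]. Deterministic methods using only values cannot improve this order, even for affine mappings [10]. Monteiro and Svaiter [11] gave complexity bounds for a Newton-type method. For mappings with Lipschitz continuous derivative of order $p-1$, the optimal order was recently shown to be $n^{-(3p-1)/2}$. H. Zhang et al. [12] and Jiang and Yoon [13] proved this up to logarithms, and X. Zhang et al. [14] obtained the upper bound without logarithms.

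These results do not settle (1.2). The mappings cannot simply be added, since a skew linear mapping and its negative are both monotone. We know of no earlier high-order upper or lower bound for (1.2).

In this paper we prove the conclusion of Peng and Yao for a different parallel algorithm, together with the rate $O(n^{-(3p-1)/4})$ for Lipschitz continuous data that are smooth of order $p\ge1$. Their hypotheses fall under $p=1$; the new rates are those for $p>1$. If only some of the mappings are smooth, the number of evaluations of those mappings is reduced accordingly.

We then prove optimality. For unconstrained problems in infinite dimensions and $p>1$, the best residual that can be guaranteed after $n$ rounds of queries is
$$\epsilon_n=\min\left\{\frac{kR}{\sqrt n},\ \frac{\sqrt{kLR^{p+1}}}{n^{(3p-1)/4}},\ LR^p\right\},\tag{1.3}$$
up to constants depending on $p$ and $N$. Here $k$ is the Lipschitz constant, $L$ is the smoothness constant, and $R$ bounds the initial distance to $\Gamma$. Thus passing from one problem to several halves the optimal exponent. It also makes a bound on $k$ indispensable, although none is needed for one problem.

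The algorithm works in Pierra's product space [15]. It uses Halpern's anchoring [16] and a relative error test in the manner of Solodov and Svaiter [17]. Its predictor and Lyapunov function are of the kind used in [8, 14]; see also [13]. The lower bound uses the chain of flat functions of Jang and Ryu [18], as does [12]. We attach to this chain one strongly monotone coordinate, which converts distance from the solution into a much larger residual.

## 2. Preliminaries

We write $P_C$ for the metric projection, $N_C$ for the normal cone, and $J_M=(I+M)^{-1}$. By Minty's theorem, a monotone operator $M$ is maximal if and only if $I+M$ is onto. In that case $M^{-1}0$ is closed and convex, and $v_n\in Mz_n$, $v_n\to0$, $z_n\rightharpoonup z$ imply $0\in Mz$. The symbol $c_p$ denotes positive constants depending only on $p$.

As in [1], the bifunction satisfies the following conditions for all $y,z\in C$:

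- (A1) $F(z,z)=0$;
- (A2) $F(z,y)+F(y,z)\le0$;
- (A3) $F(\cdot,y)$ is weakly upper semicontinuous;
- (A4) $F(z,\cdot)$ is convex;
- (A5) $F(z,\cdot)$ is lower semicontinuous.

The first three lemmas are versions of standard facts. We prove them in the form we need.

**Lemma 2.1.** *Let $F$ satisfy (A1)–(A5), and let $\varphi$ be proper, convex and lower semicontinuous. For $z\in\operatorname{dom}\varphi$ put*
$$Ez=\{\xi\in H: F(z,y)+\varphi(y)-\varphi(z)\ge\langle\xi,y-z\rangle\ \ \forall y\in C\},$$
*and put $Ez=\emptyset$ otherwise. Then $E$ is maximal monotone, and $GMEP(F,\varphi,B)=(E+B)^{-1}0$.*

*Proof.* Monotonicity follows from (A2), and the last assertion from the definitions. Fix $x\in H$. For $y\in\operatorname{dom}\varphi$ let
$$K(y)=\{z\in C:\varphi(z)+\langle z-y,z-x\rangle\le F(z,y)+\varphi(y)\}.$$
This set is weakly closed by (A3). It is bounded, because $F(z,y)\le-F(y,z)$ and both $F(y,\cdot)$ and $\varphi$ have continuous affine minorants. If $z=\sum\alpha_iy_i$ is a convex combination of points of $\operatorname{dom}\varphi$, then
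$$\sum\alpha_i\big[F(z,y_i)+\varphi(y_i)-\varphi(z)-\langle z-y_i,z-x\rangle\big]\ge0,$$
so $z\in\bigcup_iK(y_i)$. Fan's lemma [19] states that compact sets with this covering property in a Hausdorff topological vector space have a common point. Applied in the weak topology, it gives $z$ with $x-z\in Ez$. Hence $I+E$ is onto. ∎

Call a mapping *regular* if it is monotone and Lipschitz continuous on bounded sets.

**Lemma 2.2.** *Let $K$ be a closed convex subset of a Hilbert space $X$. If $M$ is maximal monotone with domain in $K$ and $G:K\to X$ is regular, then $M+G$ is maximal monotone.*

*Proof.* Fix $u\in X$ and a pair $y_0$, $\xi_0\in My_0$. Put $Sy=y+Gy-u$ and $\rho=2\|Sy_0+\xi_0\|$. Let $\ell\ge1$ be a Lipschitz constant of $S$ on $K_0=\{y\in K:\|y-y_0\|\le\rho\}$, and let $s=\ell^{-2}$.

Since $S$ is strongly monotone with modulus $1$, the mapping $\Phi=J_{sM}(I-sS)$ has Lipschitz constant $\sqrt{1-s}\le1-s/2$ on $K_0$. Also $\|\Phi y_0-y_0\|\le s\rho/2$. So $\Phi$ is a contraction of $K_0$ into itself, and its fixed point $y$ satisfies $u\in y+My+Gy$. ∎

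Let $p\ge1$ be real, $r=\lceil p\rceil-1$ and $L>0$. We call $G:C\to H$ *$(p,L)$-smooth* if
$$\|D^rG(y)-D^rG(z)\|\le L\|y-z\|^{p-r}\qquad\forall y,z\in C.$$
For $r\ge1$ it is understood that $G$ is the restriction of a $C^r$ mapping on a neighborhood of $C$. So $p=1$ means that $G$ is Lipschitz continuous, and $p=2$ means that $DG$ is. For $q\in C$ define
$$G^q y=\sum_{l=0}^r\frac1{l!}D^lG(q)[y-q]^l+L\|y-q\|^{p-1}(y-q),\tag{2.1}$$
where *the last term is omitted if $p\le2$*.

**Lemma 2.3** (cf. [12, Lemma 4.2]). *Let $G$ be monotone and $(p,L)$-smooth. Then $G^q$ is regular on $C$, and $\|G^qy-Gy\|\le2L\|y-q\|^p$ for $y\in C$. If $p\le2$ and $G$ is $k$-Lipschitz continuous on $C$, then so is $G^q$.*

*Proof.* The case $p=1$ is immediate, so let $p>1$. The error bound follows from Taylor's formula, and $G^q$ is clearly Lipschitz continuous on bounded sets.

Let $y,z,q\in C$, $h=y-z$ and $q_s=(1-s)q+sz$ with $0<s\le1$. Then $q_s+\sigma h\in C$ for $0\le\sigma\le s$. Differentiating at $\sigma=0$ and letting $s\to0$ gives $\langle DG(q)h,h\rangle\ge0$. In the Lipschitz case it also gives $\|DG(q)h\|\le k\|h\|$. This settles $p\le2$.

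Let $p>2$ and $w\in C$. The derivative at $w$ of the sum in (2.1) is within $L\|w-q\|^{p-1}$ of $DG(w)$. The derivative of the last term is at least $L\|w-q\|^{p-1}I$. Hence $\langle DG^q(w)h,h\rangle\ge0$, and integration from $z$ to $y$ gives monotonicity. ∎

We now describe the basic procedure. Let $K$ be a closed convex subset of a Hilbert space $X$, and let $\mathcal M$ be maximal monotone with domain in $K$. Let $\mathcal G$ and its *models* $\mathcal G^q$, $q\in K$, be regular mappings of $K$ into $X$. Suppose that, for some $p\ge1$ and $\ell>0$,
$$\|\mathcal G^qy-\mathcal Gy\|\le\ell\|y-q\|^p\qquad\forall y,q\in K.\tag{2.2}$$

**Procedure P.** Choose an anchor $z_0\in X$ and $\tau>0$. Start from $(t,\lambda,z,v)=(0,\tau,z_0,0)$ and repeat the following *trial*. Put
$$\theta=\frac{\lambda}{t+\lambda},\qquad u=\theta z_0+(1-\theta)z,\qquad \hat z=u-\theta tv,\qquad q=P_K\hat z.$$
Find $y$ and $\xi\in\mathcal My$ with
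$$\|y-u+\lambda(\xi+\mathcal G^qy)\|\le\tfrac14\|y-\hat z\|,\tag{2.3}$$
and test whether
$$\|y-u+\lambda(\xi+\mathcal Gy)\|\le\tfrac12\|y-\hat z\|.\tag{2.4}$$

- If (2.4) holds, *accept*: replace $(t,z,v)$ by $(t+\lambda,y,\xi+\mathcal Gy)$. Then double $\lambda$ if the new $t$ is an integer multiple of $2\lambda$.
- Otherwise *reject*: keep $(t,z,v)$ and halve $\lambda$.

By Lemma 2.2, the auxiliary problem (2.3) can always be solved, even with left side zero.

**Lemma 2.4.** *Suppose that $Z=(\mathcal M+\mathcal G)^{-1}0\ne\emptyset$. Let $z^*=P_Zz_0$, let $\rho>0$ satisfy $\rho\ge\|z_0-z^*\|$, and put $\gamma=2/(3p-1)$. Then Procedure P has the following properties.*

(i) *Whenever $t>0$, we have $v\in(\mathcal M+\mathcal G)z$,*
$$\|v\|\le\frac{2\|z_0-z^*\|}{t}\qquad\text{and}\qquad\langle v,z-z^*\rangle\le\frac{\rho^2}{2t}.$$

(ii) *For $T\ge\tau$, at most $c_p\big(T(\tau^{-1}+\ell\rho^{p-1})\big)^\gamma$ trials start with $t<T$.*

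(iii) *The points $z$ converge strongly to $z^*$.*

*Proof.* After a translation, assume that $z_0=0$. Put $\Lambda_0=\ell\rho^{p-1}$.

*Step 1: accepted trials.* Let $(t_j,z_j,v_j)$ be the values after the $j$-th acceptance, with $t_0=0$ and $v_0=0$. Put
$$\lambda_j=t_j-t_{j-1},\quad a_j=t_jv_j,\quad b_j=\frac{t_{j-1}z_{j-1}-t_jz_j}{\lambda_j},\quad d_j=\|a_{j-1}-b_j\|.$$
In the $j$-th accepted trial, $z_j-\hat z=\theta(a_{j-1}-b_j)$ and $z_j-u+\lambda_jv_j=\theta(a_j-b_j)$. So (2.4) says that
$$\|a_j-b_j\|\le d_j/2.\tag{2.5}$$
We also have $t_{j-1}(z_j-z_{j-1})=-\lambda_j(b_j+z_j)$ and $t_j(z_j-z_{j-1})=-\lambda_j(b_j+z_{j-1})$. By monotonicity, or by $t_0=0$ when $j=1$,
$$0\le\frac{t_{j-1}t_j}{\lambda_j}\langle v_j-v_{j-1},z_j-z_{j-1}\rangle=\langle a_{j-1},b_j+z_{j-1}\rangle-\langle a_j,b_j+z_j\rangle.$$
Hence $V_j=\|a_j\|^2+2\langle a_j,z_j\rangle$ satisfies
$$V_j-V_{j-1}\le\|a_j-b_j\|^2-d_j^2\le-\tfrac34d_j^2.$$
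Summing from $V_0=0$ gives
$$\|a_j+z^*\|^2+2\langle a_j,z_j-z^*\rangle+\tfrac34\sum_{l\le j}d_l^2\le\|z^*\|^2.\tag{2.6}$$
All terms on the left are nonnegative, and (i) follows. Moreover $\|b_j\|\le\|a_{j-1}\|+d_j\le4\rho$. Since $z_j=-t_j^{-1}\sum_{l\le j}\lambda_lb_l$, we get $\|z_j\|\le4\rho$.

*Step 2: a necessary condition for rejection.* Consider a rejected trial. Suppose that some pair $z'$, $v'\in(\mathcal M+\mathcal G)z'$ satisfies $\|z'-\hat z\|\le s$ and $\|z'-u+\lambda v'\|\le s$. We claim that
$$4\lambda\ell(4s)^{p-1}>1,\tag{2.7}$$
where the power equals $1$ if $p=1$.

For $w\in K$ we have $\|w-q\|\le\|w-\hat z\|$. So (2.2), (2.3) and the failure of (2.4) give $4\lambda\ell\|y-\hat z\|^{p-1}>1$. Next, $I+\lambda(\mathcal M+\mathcal G^q)$ is strongly monotone with modulus $1$, whence
$$\|y-z'\|\le\tfrac14\|y-\hat z\|+s+\lambda\ell s^p.$$
If (2.7) failed, then $\lambda\ell s^p\le s$, and so $\|y-\hat z\|\le4s$. This would give $4\lambda\ell\|y-\hat z\|^{p-1}\le1$, a contradiction.

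In every trial, $u$ and $\hat z=(1-\theta)z-\theta tv$ have norm at most $4\rho$. Taking $(z',v')=(z^*,0)$ and $s=5\rho$, we find that
$$\text{every rejected trial has }\ \lambda\Lambda_0>20^{-p}.\tag{2.8}$$
Thus $\lambda$ stays bounded away from zero, infinitely many trials are accepted, and $t_j\to\infty$.

*Step 3: terminal intervals.* Associate with each trial the interval $[t,t+\lambda)$. By induction, $\lambda\in\tau2^{\mathbb Z}$, $t$ is an integer multiple of $\lambda$, and $\lambda\le\max\{t,\tau\}$. No interval is tried twice.

Call a rejected interval *terminal* if its two halves are accepted in the next two trials. After a rejection the left half is tried, and if it is accepted the right half is tried next. By (2.8), every rejected interval therefore contains a terminal one.

Take a terminal interval, with data $\lambda,\theta,u,\hat z$, whose halves are the acceptances $j$ and $j+1$. Put $D=d_j+d_{j+1}$ and $\bar b=(b_j+b_{j+1})/2$. Then
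$$z_{j+1}-\hat z=\theta(a_{j-1}-\bar b),\qquad z_{j+1}-u+\lambda v_{j+1}=\theta(a_{j+1}-\bar b).$$
By (2.5), $\|b_{j+1}-b_j\|\le d_{j+1}+d_j/2$. Hence
$$\|a_{j-1}-\bar b\|\le\tfrac54d_j+\tfrac12d_{j+1},\qquad\|a_{j+1}-\bar b\|\le\tfrac14d_j+d_{j+1}.$$
So (2.7) applies with $s=\frac54\theta D$ and gives
$$4\lambda\ell(5\theta D)^{p-1}>1.\tag{2.9}$$
By (2.6), the sum of $D^2$ over disjoint terminal intervals is at most $3\rho^2$.

*Step 4: counting trials.* It suffices to prove (ii) for $T=2^J\tau$ with an integer $J\ge0$. A trial interval with $0<t<T$ lies in $[S/2,S)$ for some $S\in\tau2^{\mathbb Z}$ with $S\le T$.

Fix $S$ and put $\nu_*=(10^pS\Lambda_0)^\gamma$. For $\nu=2,4,8,\dots$, let $n_\nu$ be the number of rejected intervals of length $S/\nu$ in $[S/2,S)$. They are disjoint, so $n_\nu\le\nu/2$. Each contains a terminal interval with $\lambda\le S/\nu$ and $\theta\le2/\nu$. For this interval (2.9) yields $\nu^p<10^pS\Lambda_0(D/\rho)^{p-1}$, that is,
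$$(\nu/\nu_*)^p<(\nu_*D^2/\rho^2)^{(p-1)/2}.$$
Let $\nu>\nu_*$. If $p=1$, this inequality is impossible. If $p>1$, it implies $\nu_*D^2/\rho^2>(\nu/\nu_*)^2$. In both cases $n_\nu\le3\nu_*(\nu_*/\nu)^2$. Consequently
$$\sum_\nu n_\nu\le\sum_{\nu\le\nu_*}\frac\nu2+3\nu_*\sum_{\nu>\nu_*}\Big(\frac{\nu_*}{\nu}\Big)^2\le5\nu_*.$$
The sum over $S\le T$ is geometric. By (2.8), the number of rejections with $t=0$ is at most $\sum_{i\ge0}(20^p2^{-i}\tau\Lambda_0)^\gamma$. So the number $n_r$ of rejections with $t<T$ is at most $c_p(T\Lambda_0)^\gamma$.

Let $n_a$ and $n_d$ count the acceptances and doublings among the trials that start with $t<T$. After the last of these trials, $t=T$ and $\lambda=\tau2^{n_d-n_r}\le T$. Hence $n_d\le n_r+J$. An acceptance without doubling is either the last trial, or is followed by a rejection or by an acceptance with doubling. Hence $n_a\le2n_d+n_r+1$, and
$$n_a+n_r\le4n_r+2J+1.$$
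Since $2J+1\le c_p(T/\tau)^\gamma$, this proves (ii).

*Step 5: strong convergence.* We have $v_j\to0$, and $\{z_j\}$ is bounded. By Lemma 2.2 its weak cluster points lie in $Z$. Since $z^*=P_Z0$, it follows that $\limsup_j\langle-z^*,z_j-z^*\rangle\le0$. By (2.5) and (2.6), $a_j-b_j\to0$. Thus $\beta_j=\langle a_j-b_j-z^*,z_j-z^*\rangle$ satisfies $\limsup_j\beta_j\le0$.

Take the inner product of
$$t_j(z_j-z^*)=t_{j-1}(z_{j-1}-z^*)-\lambda_j(b_j+z^*)$$
with $2(z_j-z^*)$, and use $\langle a_j,z_j-z^*\rangle\ge0$. This gives
$$t_j\|z_j-z^*\|^2\le t_{j-1}\|z_{j-1}-z^*\|^2+2\lambda_j\beta_j.$$
Therefore $\|z_j-z^*\|^2\le2t_j^{-1}\sum_{l\le j}\lambda_l\beta_l$. As $t_j=\sum_{l\le j}\lambda_l\to\infty$, we obtain (iii). ∎

## 3. Strong Convergence Theorems

Put $m=N+2$ and number the parts of (1.2) as follows:
$$(G_j,M_j)=(I-T_j,N_C)\ \ (j\le N),\qquad(G_{N+1},M_{N+1})=(A,N_C),\qquad(G_{N+2},M_{N+2})=(B,E).$$
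For a fixed $\mu>0$, the *residual* of $y\in C$ is
$$\operatorname{Res}(y)=\max\Big\{\max_j\|y-T_jy\|,\ \mu\big\|y-P_C(y-\mu^{-1}Ay)\big\|,\ \mu\big\|y-J_{E/\mu}(y-\mu^{-1}By)\big\|\Big\}.$$
It vanishes exactly on $\Gamma$. The point $J_{E/\mu}(y-\mu^{-1}By)$ is the equilibrium step used in [1]. For $y=(y^1,\dots,y^m)\in H^m$ we write $\|y\|^2=\sum_i\|y^i\|^2$ and $\bar y=m^{-1}\sum_iy^i$.

**Theorem 3.1.** *Let $F$ satisfy (A1)–(A5), and let $\varphi$ be proper, convex and lower semicontinuous. Let $A,B:C\to H$ be monotone, and let $T_1,\dots,T_N:C\to C$ be pseudo-contractions. Assume that $G_1,\dots,G_m$ are $k$-Lipschitz continuous and that $\Gamma\neq\emptyset$.*

*Let $p\ge1$, and let $\mathcal I$ be a set of indices $i$ for which $G_i$ is $(p,L)$-smooth. Define $G_i^q$ by (2.1) for $i\in\mathcal I$, and put $G_i^q=G_i$ otherwise. Choose $x\in C$ and $\mu,\tau>0$. Run Procedure P on $K=C^m$ with*
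$$\begin{cases}
z_0=(x,\dots,x),\\
\mathcal My=M_1y^1\times\dots\times M_my^m,\\
(\mathcal Gy)^i=G_iy^i+\mu(y^i-\bar y),\\
(\mathcal G^qy)^i=G_i^{q^i}y^i+\mu(y^i-\bar y),
\end{cases}$$
*and let $x_n$ be the value of $\bar z$ after $n$ trials, rejected trials included. Then $\{x_n\}$ converges strongly to $P_\Gamma x$.*

*Moreover, let $R>0$ satisfy $R\ge\|x-P_\Gamma x\|$, and put $\Lambda=\tau^{-1}+LR^{p-1}$. There is $c=c(p,N)$ such that, for all $n\ge c(\tau\Lambda)^{2/(3p-1)}$,*
$$\operatorname{Res}(x_n)\le cR\left(\frac{\Lambda}{n^{(3p-1)/2}}+\frac{k+\mu}{\sqrt\mu}\cdot\frac{\sqrt\Lambda}{n^{(3p-1)/4}}\right).\tag{3.1}$$

*Proof.* By Lemma 2.1, $\mathcal M$ is maximal monotone. The mapping $\Pi y=(y^i-\bar y)_i$ is an orthogonal projection. By Lemma 2.3, $\mathcal G$ and $\mathcal G^q$ are regular, and (2.2) holds with $\ell=2L$.

For $y\in C$ and $\xi\in N_Cy$ we have $\langle\xi,y-T_jy\rangle\ge0$, because $T_jy\in C$. Hence
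$$\|y-T_jy\|\le\|y-T_jy+\xi\|.\tag{3.2}$$
In particular $Fix(T_j)=(M_j+G_j)^{-1}0$, and so $\Gamma=\bigcap_i(M_i+G_i)^{-1}0$.

Let $g\in\Gamma$ and $\mathbf g=(g,\dots,g)$. Then $\mathbf g$ is a zero of $\mathcal M+\mathcal G$. If $v\in(\mathcal M+\mathcal G)z$, then $w=v-\mu\Pi z$ has components $w^i\in(M_i+G_i)z^i$. By monotonicity,
$$\langle v,z-\mathbf g\rangle\ge\mu\|\Pi z\|^2.\tag{3.3}$$
Taking $v=0$ shows that the zeros of $\mathcal M+\mathcal G$ are exactly the points $\mathbf g$ with $g\in\Gamma$. So $\Gamma$ is closed and convex, and $z^*=(P_\Gamma x,\dots,P_\Gamma x)$. Lemma 2.4(iii) gives $x_n\to P_\Gamma x$.

Put $\rho=\sqrt mR$ and consider a state with $t>0$. By Lemma 2.4(i) and (3.3),
$$\|\Pi z\|\le\frac{\rho}{\sqrt{2\mu t}},\qquad\|w\|\le\frac{2\rho}t+\mu\|\Pi z\|.$$
We have $z^i=J_{M_i/\mu}\big(z^i+\mu^{-1}(w^i-G_iz^i)\big)$, and resolvents are nonexpansive. Therefore
$$\mu\big\|\bar z-J_{M_i/\mu}(\bar z-\mu^{-1}G_i\bar z)\big\|\le(2\mu+k)\|\bar z-z^i\|+\|w^i\|.$$
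For $j\le N$, (3.2) gives $\|\bar z-T_j\bar z\|\le k\|\bar z-z^j\|+\|w^j\|$. Altogether,
$$\operatorname{Res}(\bar z)\le\frac{2\rho}{t}+\frac{(3\mu+k)\rho}{\sqrt{2\mu t}}.\tag{3.4}$$

By Lemma 2.4(ii), there is $c_1=c_1(p,N)$ such that, for $T\ge\tau$, at most $c_1(T\Lambda)^\gamma$ trials start with $t<T$. If $n\ge c_1(\tau\Lambda)^\gamma$, we may take $T=\Lambda^{-1}(n/c_1)^{(3p-1)/2}$. Then $t\ge T$ after $n$ trials, and (3.4) gives (3.1). ∎

In each trial a mapping $G_i$ with $i\in\mathcal I$ is queried at only two points. The other mappings occur inside the auxiliary problem (2.3). The next theorem accounts for them.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, the auxiliary problems can be solved so that, as $\varepsilon\to0$, an iterate with $\operatorname{Res}(x_n)\le\varepsilon$ is reached after*

- *$O(\varepsilon^{-4/(3p-1)})$ evaluations of $G_i,DG_i,\dots,D^rG_i$ for $i\in\mathcal I$, and*
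- *$O(\varepsilon^{-2})$ evaluations of $G_i$ for $i\notin\mathcal I$.*

*If $p\le2$, the remaining work consists of $O(\varepsilon^{-2})$ projections onto $C$, resolvents of $E$, applications of stored derivatives to vectors, and vector operations.*

*Proof.* Fix a trial and put $\mathcal G'y=\mathcal G^qy+\lambda^{-1}(y-u)$. By Lemma 2.2 and strong monotonicity, $\mathcal M+\mathcal G'$ has a unique zero $y^*$. Apply Procedure P to this operator, with anchor $\hat z$, initial step $16\lambda$ and exact auxiliary solutions. Use the following model at a point $q'$.

- If $p\le2$, replace $\mathcal G'$ by the constant $\mathcal G'q'$.
- If $p>2$, replace only the mappings $G_i$ with $i\notin\mathcal I$ by their values at the corresponding components of $q'$.

By Lemma 2.3, these models satisfy (2.2) with exponent $1$ and constant $k+\mu+\lambda^{-1}$.

Stop the inner procedure when its time reaches $16\lambda$. By Lemma 2.4, this takes $O(1+\lambda(k+\mu))$ inner trials. It produces $y$ and $v'\in(\mathcal M+\mathcal G')y$ with $8\lambda\|v'\|\le\|y^*-\hat z\|$. Strong monotonicity gives $\|y-y^*\|\le\lambda\|v'\|$. Hence $7\lambda\|v'\|\le\|y-\hat z\|$, which implies (2.3).

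An inner trial evaluates each $G_i$ with $i\notin\mathcal I$ twice, and makes no new query to the other mappings. If $p\le2$, its auxiliary problem is one resolvent of $\mathcal M$. This consists of $N+1$ projections onto $C$ and one resolvent of $E$.

By (3.4), it suffices for the outer procedure to reach some time $T=2^J\tau=O(\varepsilon^{-2})$. This takes $O(T^\gamma)=O(\varepsilon^{-4/(3p-1)})$ outer trials. The accepted steps add up to $T$. In a maximal run of rejections, the steps add up to less than twice the first one. That first step is either $\tau$ or at most twice the preceding accepted step. So all outer steps add up to at most $5T+2\tau$. The total number of inner trials is therefore $O(T^\gamma+(k+\mu)T)=O(\varepsilon^{-2})$. ∎

**Corollary 3.1.** *Let $F$ and $\varphi$ be as in Theorem 3.1. Let $A$ be monotone and Lipschitz continuous, let $B$ be inverse strongly monotone, let the $T_j:C\to C$ be strict pseudo-contractions, and let $\Gamma\ne\emptyset$. Then the algorithm with $p=1$ converges strongly to $P_\Gamma x$.*

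*If in addition $DA$ is Lipschitz continuous, the algorithm with $p=2$ and $\mathcal I=\{N+1\}$ converges to the same point. It reaches residual $\varepsilon$ with $O(\varepsilon^{-4/5})$ evaluations of $A$ and $DA$.*

*Proof.* Inverse strongly monotone mappings are monotone and Lipschitz continuous. So all $G_i$ are $(1,k)$-smooth for some $k$, and Theorems 3.1 and 3.2 apply. ∎

**Corollary 3.2.** *Let $T_1,\dots,T_N:C\to C$ be Lipschitz continuous, $(p,L)$-smooth pseudo-contractions with a common fixed point, where $p>1$. Let $A$, $B$, $F$ and $\varphi$ vanish, and let $\mathcal I=\{1,\dots,m\}$. Then $\{x_n\}$ converges strongly to the common fixed point nearest to $x$, and $\max_j\|x_n-T_jx_n\|=O(n^{-(3p-1)/4})$.*

*Proof.* For $p>1$ the mappings $I-T_j$ are also $(p,L)$-smooth. Apply Theorem 3.1. ∎

**Remark 3.1.**

(i) Theorem 3.1 covers all data admitted in [1, Theorem 3.1] and gives the same limit. It does not need conditions (B1) or (B2) of [1], the inverse strong monotonicity of $B$, or the strictness of the $T_j$.

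(ii) The main gain is (3.1). If all mappings are smooth of order $p>5/3$, it is faster than $1/n$. By [10], no deterministic method using only values of the mappings has such a guarantee.

(iii) For $p\le2$ the algorithm uses none of $k$, $L$, $R$. For $p>2$ it uses $p$ and $L$ in (2.1). In that case we count queries to the mappings, and do not bound the cost of solving inclusions built from stored models.

## 4. Optimality Theorems

In this section $H$ is infinite-dimensional, $C=H$, $F=0$, $\varphi=0$ and $x=0$. Then $\operatorname{Res}(y)=\max_i\|G_iy\|$. Let $p>1$ and $k,L,R>0$. Denote by $\mathcal P(p,k,L,R)$ the class of problems in which all $G_i$ are monotone, $k$-Lipschitz continuous and $(p,L)$-smooth, and have a common zero of norm at most $R$.

An *$n$-round algorithm* chooses, in each of $n$ rounds, an arbitrary finite set of points. It receives the values and all existing derivatives of all the mappings at these points. It then outputs a point. Its rules are defined for all possible earlier answers. They may depend on a random seed, in which case they are assumed to be measurable.

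**Theorem 4.1.** *Fix a unit vector $e_0$, and let $By=\frac k2\langle y,e_0\rangle e_0$ and $T_1=\dots=T_N=I$. For every $n\ge1$ and every $n$-round algorithm, there is a $\frac1k$-inverse strongly monotone $C^\infty$ mapping $A$ such that the problem belongs to $\mathcal P(p,k,L,R)$ and the output $y$ satisfies*
$$\operatorname{Res}(y)\ge c_p\,\epsilon_n$$
*with probability at least $1/2$. Here $\epsilon_n$ is given by (1.3).*

*Proof.* *Step 1: construction.* Fix $C^\infty$ functions $\psi_1,\chi:\mathbb R\to\mathbb R$ such that

- $0\le\psi_1'\le1$, $\psi_1=0$ on $(-\infty,1]$ and $\psi_1'=1$ on $[2,\infty)$;
- $\chi=1$ on $(-\infty,\frac18]$ and $\chi=0$ on $[\frac14,\infty)$.

Let $c_0=c_0(p)$ bound $|\chi'|$ and the $(p-r)$-Hölder constants of $\psi_1^{(r)}$ and $\chi^{(r)}$. Put
$$h=n+1,\qquad\rho=\frac R{\sqrt{2h}},\qquad\delta=\frac{\rho}{16h},\qquad\alpha=1-\frac1{8h},\qquad\psi(s)=\delta\psi_1(s/\delta),$$
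$$\omega=\min\Big\{\frac k2,\frac{L\delta^{p-1}}{2c_0}\Big\},\qquad\eta=\min\Big\{\frac{LR^p}{2c_0},\frac R{4c_0}\sqrt{\frac{k\omega}h}\Big\}.$$
Since $\delta=Rh^{-3/2}/(16\sqrt2)$ and $h\le2n$, we have $\eta\ge c_p\epsilon_n$.

Let $e_1,\dots,e_{2h}$ be orthonormal vectors orthogonal to $e_0$, to be chosen in Step 4. Write $s_j=\langle y,e_j\rangle$ and $f=h^{-1/2}\sum_{j=h+1}^{2h}e_j$. Let $Q$ be the orthogonal projection onto $e_0^\perp$. Define
$$Wy=\rho e_1+\alpha\sum_{j=1}^{2h-1}\psi(s_j)e_{j+1},\qquad\phi(y)=\eta\,\chi\big(\langle y,f\rangle/R\big),$$
$$Ay=\omega(Qy-Wy)+\Big(\frac k2s_0+\phi(y)\Big)e_0.$$
Since $\langle Ay-By,e_0\rangle=\phi(y)$, we have
$$\operatorname{Res}(y)\ge\eta/2\qquad\text{whenever }\langle y,f\rangle\le R/8.\tag{4.1}$$

*Step 2: monotonicity and smoothness.* For $y,y'\in H$ put
$$d=Q(y-y'),\qquad\sigma=\langle y-y',e_0\rangle,\qquad g=\omega(d-Wy+Wy'),\qquad b=\phi(y)-\phi(y').$$
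Since $\|Wy-Wy'\|\le\alpha\|d\|$ and $2\omega\le k$,
$$\langle g,d\rangle=\frac{\|g\|^2}{2\omega}+\frac\omega2\big(\|d\|^2-\|Wy-Wy'\|^2\big)\ge\frac{\|g\|^2}k+\frac{\omega}{16h}\|d\|^2.$$
Since $|b|\le c_0\eta\|d\|/R$,
$$\Big(\frac k2\sigma+b\Big)\sigma\ge\frac1k\Big(\frac k2\sigma+b\Big)^2-\frac{b^2}k\ge\frac1k\Big(\frac k2\sigma+b\Big)^2-\frac{\omega}{16h}\|d\|^2.$$
Adding these gives $\langle Ay-Ay',y-y'\rangle\ge k^{-1}\|Ay-Ay'\|^2$. In particular $A$ is monotone and $k$-Lipschitz continuous.

Next,
$$D^rW(y)[w_1,\dots,w_r]=\alpha\sum_j\psi^{(r)}(s_j)\prod_{l=1}^r\langle w_l,e_j\rangle\,e_{j+1}.$$
With $s_j'=\langle y',e_j\rangle$, Bessel's inequality gives
$$\|D^rW(y)-D^rW(y')\|\le\max_j|\psi^{(r)}(s_j)-\psi^{(r)}(s_j')|\le c_0\delta^{1-p}\|y-y'\|^{p-r}.$$
As $r\ge1$, the linear terms of $A$ do not contribute to differences of $D^rA$. So the Hölder constant of $D^rA$ is at most $c_0\omega\delta^{1-p}+c_0\eta R^{-p}\le L$.

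*Step 3: a common zero.* Put $s_1^*=\rho$, $s_{j+1}^*=\alpha\psi(s_j^*)$ and $y^*=\sum_{j=1}^{2h}s_j^*e_j$. Then $Wy^*=y^*=Qy^*$. For $s\ge0$ we have $\max\{0,s-2\delta\}\le\psi(s)\le s$. Hence $0\le s_j^*\le\rho$ and
$$s_{j+1}^*\ge s_j^*-2\delta-(1-\alpha)\rho=s_j^*-\frac\rho{4h}.$$
So $\rho/2\le s_j^*\le\rho$ for all $j$. It follows that $\|y^*\|\le R$ and $\langle y^*,f\rangle\ge\sqrt h\rho/2>R/4$. Thus $\phi(y^*)=0$ and $Ay^*=By^*=0$. The problem therefore belongs to $\mathcal P(p,k,L,R)$ for every choice of the $e_j$.

*Step 4: choice of the vectors.* For $1\le i\le h$ define
$$A_iy=\omega\Big(Qy-\rho e_1-\alpha\sum_{j=1}^{i-1}\psi(s_j)e_{j+1}\Big)+\Big(\frac k2s_0+\eta\Big)e_0.$$
This mapping depends only on $e_0,\dots,e_i$. On the open set
$$U_i=\{y:|s_j|<\delta\ \text{ for } i\le j\le2h\}$$
we have $\langle y,f\rangle<\sqrt h\,\delta<R/8$. Hence $A$ and $A_i$ coincide on $U_i$, together with all their derivatives.

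Simulate the algorithm, answering round $i$ with $A_i$ in place of $A$. Let $Y_i$ be the set queried in round $i$, and let $Y_h$ consist of the output. Then $Y_i$ depends only on the seed and on $e_0,\dots,e_{i-1}$.

Choose $e_1,\dots,e_{2h}$ successively, as distinct members of a fixed infinite orthonormal sequence in $e_0^\perp$. When $e_j$ is to be chosen, the random finite set $Y_1\cup\dots\cup Y_{\min\{j,h\}}$ is already defined. The orthonormal sequence is weakly null. So the largest absolute inner product of its members with this set tends to zero for every seed, and hence in probability. We can therefore choose $e_j$, independently of the seed, so that
$$\Pr\big(|\langle y,e_j\rangle|<\delta\ \text{ for all }y\in Y_1\cup\dots\cup Y_{\min\{j,h\}}\big)\ge1-\frac1{4h}.$$

With probability at least $1/2$, all these $2h$ events occur, and then $Y_i\subset U_i$ for every $i\le h$. By induction on the round, the run on $A$ then coincides with the simulated run. Its output lies in $U_h$, and (4.1) completes the proof. ∎

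Let $\mathcal E_n$ be the infimum of all $\varepsilon$ such that some $n$-round algorithm attains residual at most $\varepsilon$, with probability at least $2/3$, on every problem in $\mathcal P(p,k,L,R)$.

**Theorem 4.2.** *For all $p>1$, $k,L,R>0$ and $n\ge1$,*
$$c_p\,\epsilon_n\le\mathcal E_n\le c(p,N)\,\epsilon_n.$$
*The upper bound is attained by deterministic algorithms.*

*Proof.* The lower bound follows from Theorem 4.1. Denote the three terms in (1.3) by $\epsilon',\epsilon'',\epsilon'''$, and let $c$ denote constants depending only on $p$ and $N$.

The output $0$ shows that $\mathcal E_n\le kR$. One round at $0$ determines the models $G_i^0$ of (2.1). Choose $y$ with $\|y\|\le R$ and $\max_i\|G_i^0y\|\le2LR^p$; by Lemma 2.3, a common zero of norm at most $R$ is such a point. The same lemma gives $\operatorname{Res}(y)\le4LR^p$. So $\mathcal E_n\le4\epsilon'''$.

Now apply Theorem 3.1 with $\mathcal I=\{1,\dots,m\}$, $\mu=k$ and $\tau=1/(LR^{p-1})$. Then $\tau\Lambda=2$, and a trial takes two rounds. For $n\ge n_0(p,N)$, (3.1) gives
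$$\mathcal E_n\le c\Big(\frac{(\epsilon'')^2}{kR}+\epsilon''\Big).$$
Together with $\mathcal E_n\le kR$, this yields $\mathcal E_n\le c\epsilon''$. The same argument with $(1,k)$ in place of $(p,L)$ yields $\mathcal E_n\le c\epsilon'$, after enlarging $n_0$ if necessary.

Finally, for $n<n_0$ we have $\min\{kR,LR^p\}\le c\epsilon_n$, so the first two bounds suffice. ∎

**Corollary 4.1.** *In infinite dimensions, neither exponent in the two evaluation counts of Theorem 3.2 can be lowered in general. This remains true when all mappings except one are linear and known in advance.*

*Proof.* For $p>1$, fixed $k,L,R$ and large $n$, the minimum in (1.3) is its middle term. So at least a constant times $\varepsilon^{-4/(3p-1)}$ queries to $A$ are needed. If $A$ is only required to be Lipschitz continuous, take $L$ so large that $\epsilon_n=kR/\sqrt n$. This gives the order $\varepsilon^{-2}$. ∎

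**Corollary 4.2.** *In infinite dimensions, the exponent in Corollary 3.2 is optimal already for two nonexpansive mappings, one of which is the projection onto a known hyperplane.*

*Proof.* Take $k=2$ in Theorem 4.1. Then $I-A$ is nonexpansive and $(p,L)$-smooth, and $I-B$ is the projection onto $e_0^\perp$. ∎

**Remark 4.1.**

(i) For each $n$, we have $\epsilon_n=LR^p$ once $k$ is large enough. So no worst-case residual bound depending only on $p,N,L,R,n$ can tend to zero. For a single smooth monotone mapping, the bound $c_pLR^pn^{-(3p-1)/2}$ holds for large $n$ with no Lipschitz assumption; see [14] or Lemma 2.4.

(ii) We have treated $N$ as fixed. The optimal dependence on $N$ is not determined here.
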